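\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Exponential Convergence of Continuous Policy and Value Iteration\\ without Monotonicity or Concavity}
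\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous policy-value iteration of Feng and Wang for entropy-regularized control with infinite horizon, with control in both the drift and the diffusion. Its exponential convergence was obtained under monotonicity conditions on the iterates, strong concavity in the control, and a uniform bound on the first two derivatives of the value iterates. We prove, with none of these, that the values converge uniformly at an exponential rate along every classical solution whose policies have bounded second moments. This holds in every dimension and for every discount rate $\beta$ and temperature. For iterates bounded in $C^{2,\alpha}$, we identify the optimal exponent $\min(\beta,2\gamma)$, where $\gamma$ is the spectral gap of the optimal policy. Global well-posedness and this exponent are then established from conditions on the data alone for two classes of models, one of which allows large volatility control in dimension one.
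\end{abstract}

\noindent\textbf{Keywords.} Hamilton-Jacobi-Bellman equation; Relaxed control; Controlled diffusion; Langevin dynamics; Logarithmic Sobolev inequality; Weighted Calder\'on-Zygmund estimate.

\medskip
\noindent\textbf{MSC codes.} 93E20, 93E35, 60H10, 35K10

\section{Introduction}

In entropy-regularized stochastic control \cite{WZZ}, the optimal strategy is a Gibbs distribution whose potential is the Hamiltonian evaluated at the value function. The value function solves a fully nonlinear Hamilton-Jacobi-Bellman (HJB) equation \cite{TZZ}, so both objects are usually computed by iteration. If the diffusion coefficient is controlled, each policy update involves the Hessian of the current value. Uniform bounds for these Hessians are the main difficulty in proving convergence.

For discrete policy iteration, convergence was proved for drift control in \cite{HWZ}, and for weakly controlled or one-dimensional diffusions in \cite{TWZ,MWZ}. With finite horizon, \cite{Miao} treats covariances that are proportional to one matrix field or nearly isotropic, and \cite{DWYZ} proves convergence, without a rate, for general covariances. Other schemes include mirror descent \cite{SSZ}, actor-critic flows \cite{ZL} and a proximal method \cite{Prox}. For Markov decision processes in discrete time, linear convergence of Wasserstein policy gradient is studied in \cite{SZ,ZGL}. No Hessian of the value enters the update there.

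Feng and Wang \cite{FW} proposed an iteration in which the policy follows a Langevin dynamics at each state while the value evolves along with it, so that no policy has to be evaluated exactly. They show policy improvement, and obtain exponential convergence \cite[Lemma 5.2, Proposition 5.3]{FW} from three hypotheses: monotonicity conditions on the iterates, strong concavity of the Hamiltonian in the control, and a bound on the gradients and Hessians of the value iterates. The subsequent papers \cite{FW2,FSW} give a grid-free version of the scheme, and a contraction result for classical controls under a small-gain condition. We are not aware of a rate for the iteration of \cite{FW} that is free of such conditions.

We prove three results for this iteration. Write $(v^\tau,\pi_\tau)$ for the iterates and $(V,\pi^*)$ for the optimal pair. First (Theorem \ref{thm:main}), every classical solution whose policies have bounded second moments satisfies
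\[
0\le V(x)-v^\tau(x)\le Ce^{-c\tau}\qquad\text{for all }x\in\R^d .
\]
The dimension, the discount rate $\beta$, the temperature and the uniformly elliptic controlled covariance are arbitrary, and the constants involve no derivative of the iterates. The moment bound follows from a uniform derivative bound as in \cite{FW}, and it is automatic if the dynamics only sees the control through a bounded box. Second (Theorem \ref{thm:sharp}), if the iterates are bounded in $C^{2,\alpha}$, then for every $\epsilon>0$,
\[
\|v^\tau-V\|_{C^2_b}\le C_\epsilon e^{-(\min(\beta,2\gamma)-\epsilon)\tau},\qquad
\sup_x\cW^2(\pi_\tau(x),\pi^*(x))\le C_\epsilon e^{-(2\min(\beta,\gamma)-\epsilon)\tau}.
\]
Here $\gamma>0$ is the spectral gap of $\pi^*$, and the first exponent is optimal. Third (Proposition \ref{prop:global}), the iteration is globally well posed, and these rates hold with no hypothesis on the iterates, in two cases: a saturating control acts on the covariance through a scalar factor, or the control cost is large. We do not prove global existence for general matrix-valued diffusion control in dimension $d\ge2$. There the first result holds on the maximal interval of existence, with constants independent of its length.

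The logarithmic Sobolev constant of the current Gibbs distribution can deteriorate exponentially with the Hessian, so the usual entropy dissipation argument does not close. We instead decompose $V-v^\tau$ by an obstacle problem. This device comes from \cite{BS} and was used for weak-type bounds on Riesz transforms in \cite{OSS}. The regular part is controlled by a Calder\'on-Zygmund estimate weighted by the occupation measure of the state, which we derive by the good-$\lambda$ method \cite{CF} from Krylov's estimates \cite{K80,K12}. The remainder is controlled by the Aleksandrov maximum principle and an entropy bound. These last two tools are also combined, for qualitative convergence, in \cite{DWYZ}.

Section \ref{sec:problem} sets up the control problem, and Section \ref{sec:iteration} recalls the iteration and collects its basic estimates. Section \ref{sec:wp} treats well-posedness. The convergence theorems are proved in Section \ref{sec:conv}. Section \ref{sec:ex} shows that the exponent is optimal and gives a non-concave example.

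\section{Relaxed Stochastic Control Problem}\label{sec:problem}

Let $b:\R^d\times\R^n\to\R^d$ be the drift, $a=\sigma\sigma^\top$ the covariance and $f$ the reward. For a probability density $\pi$ on $\R^n$, a tilde denotes the average in $u$, for instance $\tilde b(x,\pi)=\int b(x,u)\pi(u)du$. Given $\beta,\lambda>0$, put
\[
G(\pi)=\int\pi\ln\pi\,du,\qquad \ell(x,\pi)=\tilde f(x,\pi)-\lambda G(\pi).
\]
Under a progressively measurable relaxed control, in the weak formulation,
\[
dX_t=\tilde b(X_t,\pi_t)dt+\tilde a(X_t,\pi_t)^{1/2}dW_t,\quad X_0=x,\qquad
J(x,\pi)=\E\int_0^\infty e^{-\beta t}\ell(X_t,\pi_t)dt,
\]
and the value function is $V(x)=\sup_\pi J(x,\pi)$.

\begin{assumption}\label{ass:data}
(i) $f(x,u)=f_0(x,u)-U(u)$, where $U\in C^2$ has its minimum $0$ at the origin and $c_U\mathbf I_n\preceq\nabla^2U\preceq C_U\mathbf I_n$ with $c_U>0$.
(ii) $f_0,b,a\in C^2_b(\R^d\times\R^n)$, and $a$ is uniformly positive definite.
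(iii) The initial policy is $\pi_0(x,u)\propto e^{(f_1(x,u)-U(u))/\lambda}$ with $f_1\in C_b^2$.
\end{assumption}

This assumption is in force throughout. Part (ii) is the regularity required in \cite[Assumption 2.2]{FW}. A confining cost such as $U$ has to be added, since a bounded reward on $\R^n$ gives $V=\infty$. No concavity is imposed on $f$.

We write $\|\cdot\|$ for the supremum norm and $\cD\varphi=(\varphi_x,\varphi_{xx})$. The letters $C,c$ denote positive constants depending only on the data, and further dependence is shown by subscripts. The Hamiltonian is $\bH(x,u,p,P)=f+b^\top p+\frac12\tr[aP]$, and the HJB equation is
\begin{equation}\label{eq:HJB}
\beta V=F(x,\cD V),\qquad F(x,p,P)=\lambda\ln\int e^{\bH(x,u,p,P)/\lambda}du .
\end{equation}
The function $F$ is convex and Lipschitz in $(p,P)$ and uniformly elliptic. Moreover $F(\cdot,0,0)$ is bounded and $|F_x|\le C(1+|p|+|P|)$. By the Evans-Krylov-Safonov theory \cite{Saf} (see also \cite{TZZ}), such an equation has a solution in $C^{2,\alpha}_b(\R^d)$ for all small $\alpha>0$. It\^o's formula identifies it with $V$. The optimal policy is
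\[
\pi^*(x,u)=e^{(\bH^*(x,u)-\beta V(x))/\lambda},\qquad \bH^*(x,u)=\bH(x,u,\cD V(x)).
\]

If $\varphi$ is bounded and $\Gamma\propto e^{(\varphi-U)/\lambda}$, the Bakry-\'Emery, Holley-Stroock and Otto-Villani theorems \cite{BGL} give, with $C_\varphi=Ce^{\osc\varphi/\lambda}$,
\begin{equation}\label{eq:LSI}
\KL(\pi|\Gamma)\le C_\varphi\int\Big|\nabla\ln\frac\pi\Gamma\Big|^2\pi\,du,\qquad
\cW^2(\pi,\Gamma)\le C_\varphi\KL(\pi|\Gamma).
\end{equation}
With $\mathcal F(\pi)=\int|\nabla\ln\pi|^2\pi\,du$, the Euclidean logarithmic Sobolev inequality \cite{BGL} and the displacement convexity of $G$ \cite{AGS} give
\begin{equation}\label{eq:entropy}
G(\pi)\le C\ln(2+\mathcal F(\pi)),\qquad G(\pi)-G(\pi')\le\mathcal F(\pi)^{1/2}\,\cW(\pi,\pi').
\end{equation}
Since $\ell(x,\pi)\le F(x,0,0)$, it follows that
\begin{equation}\label{eq:ell}
|\ell(x,\pi)|\le C\int|u|^2\pi\,du+C\ln(2+\mathcal F(\pi)).
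\end{equation}

\section{Policy and Value Iterations}\label{sec:iteration}

Write $v^\tau=v(\tau,\cdot)$ and $\bH^\tau(x,u)=\bH(x,u,\cD v^\tau(x))$. The iteration of \cite[(3.1), (3.11)]{FW} is
\begin{align}
du^x_\tau&=\nabla_u\bH^\tau(x,u^x_\tau)d\tau+\sqrt{2\lambda}\,dB_\tau,& u_0^x&\sim\pi_0(x),\quad \pi_\tau(x)=\mathrm{Law}(u^x_\tau),\label{eq:policy}\\
\partial_\tau v^\tau&=\int(\bH^\tau-\lambda\ln\pi_\tau)\pi_\tau\,du-\beta v^\tau,& v^0&=J(\cdot,\pi_0).\label{eq:value}
\end{align}
For $\tau<0$ we set $(v^\tau,\pi_\tau)=(v^0,\pi_0)$. The averaged coefficients under $\pi_0$ are Lipschitz, so $v^0\in C_b^{2,\alpha}$, and \eqref{eq:value} holds for $\tau\le0$ with $\partial_\tau v=0$. We fix any $\alpha>0$ small enough for the regularity of $V$ and for \eqref{eq:KS} below.

\begin{definition}
A solution on $[0,T)$, $T\le\infty$, is a pair satisfying \eqref{eq:policy}--\eqref{eq:value} such that $v\in C_b^{1+\alpha/2,2+\alpha}((-\infty,t]\times\R^d)$ for each $t<T$. No bound uniform in $t$ is required.
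\end{definition}

The value gap, the policy error and the dissipation are the following functions of $z=(\tau,x)$:
\[
g=V-v^\tau,\qquad k=\lambda\KL(\pi_\tau|\pi^*),\qquad I=\int|\nabla_u\bH^\tau-\lambda\nabla_u\ln\pi_\tau|^2\pi_\tau\,du .
\]
We begin with estimates for \eqref{eq:policy} alone.

\begin{lemma}\label{lem:langevin}
Let $\pi$ be generated by \eqref{eq:policy} from any $v$ with $\cD v$ bounded and continuous on $[0,t]\times\R^d$. Let $M$ bound $|\nabla_u(\bH^\tau+U)|+|\nabla^2_{uu}(\bH^\tau+U)|$ for $\tau\le t$. The following hold on $[0,t]$, with $C$ independent of $t$.
\begin{enumerate}
\item[(a)] $\int|u|^2\pi_\tau du+\mathcal F(\pi_\tau)+I\le C(1+M)^2$.
\item[(b)] $\cW(\pi_\tau(x),\pi_s(x))\le C(1+M)|\tau-s|$. If $\varphi+U\in C^2_b(\R^n)$, then $\int(\varphi-\lambda\ln\pi_\tau)\pi_\tau du$ is Lipschitz in $\tau$, with derivative
$\int\nabla_u(\varphi-\lambda\ln\pi_\tau)^\top\nabla_u(\bH^\tau-\lambda\ln\pi_\tau)\pi_\tau du$ a.e.
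\item[(c)] If $\pi'$ and $\bH'$ correspond to a second such function $v'$, then
\begin{align*}
\cW(\pi_\tau(x),\pi'_\tau(x'))\le{}& Ce^{(M-c_U)\tau}\|\nabla_uf_1(x,\cdot)-\nabla_uf_1(x',\cdot)\|\\
&+\int_0^\tau e^{(M-c_U)(\tau-s)}\|\nabla_u\bH^s(x,\cdot)-\nabla_u\bH'^s(x',\cdot)\|ds .
\end{align*}
\item[(d)] On densities obeying the bounds in (a), the maps $\tilde a,\tilde b,\ell$ are $C(1+M)$-Lipschitz with respect to $|x-x'|+\cW(\pi,\pi')$.
\item[(e)] For $R>0$, $\int|u|^2\pi_\tau du\le C(1+R^2+K_R)$, where $K_R$ is the supremum of $|u_i\,\partial_{u_i}(\bH^s-f)(x,u)|$ over $s\le t$, $x$, $i$ and $|u_i|\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The moment bound follows from It\^o's formula and $u^\top\nabla U\ge c_U|u|^2$. For $\mathcal F$ we use a shift coupling, as in \cite{Wang}. Fix $y\in\R^n$, and consider on $[0,\tau]$ the process $u_s+y$ if $\tau\le1$, or $u_s+(s-\tau+1)^+y$ if $\tau>1$. It solves \eqref{eq:policy} with the drift changed by at most $C(1+M)|y|$ during a time at most $1$. Its initial law has relative entropy at most $C|y|^2$ with respect to $\pi_0$, since $\nabla^2_{uu}\ln\pi_0$ is bounded. By Girsanov's theorem,
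\[
\big\|\sqrt{\pi_\tau(\cdot-y)}-\sqrt{\pi_\tau}\big\|_{L^2}^2\le\KL(\pi_\tau(\cdot-y)|\pi_\tau)\le C(1+M)^2|y|^2 .
\]
This bounds $\mathcal F(\pi_\tau)=4\|\nabla\sqrt{\pi_\tau}\|^2_{L^2}$, and hence $I$.

(b) The Fokker-Planck equation is a continuity equation with velocity $\nabla_u(\bH^\tau-\lambda\ln\pi_\tau)$, whose norm in $L^2(\pi_\tau)$ is $\sqrt I$. The claims are the metric derivative bound and the chain rule of \cite[Theorem 8.3.1, Section 10.1.2]{AGS}.

(c) Use \eqref{eq:LSI} for the initial laws, then synchronous coupling and $\nabla^2_{uu}\bH^\tau\preceq(M-c_U)\mathbf I_n$.

(d) This follows from \eqref{eq:entropy} and $|\nabla U|\le C_U|u|$.

(e) Let $\Pi$ be the projection onto $[-R,R]^n$ and $\varphi=|u-\Pi u|^2$. Then $\nabla\varphi=2(u-\Pi u)$, $\Delta\varphi\le2n$, and $\nabla\varphi^\top\nabla_u\bH^s\le-2c_U\varphi+C(1+R)\sqrt\varphi+2nK_R$. Apply It\^o's formula to $\varphi(u_\tau)$.
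\end{proof}

Given a solution, define
\[
\cP\varphi=\partial_\tau\varphi-\tfrac12\tr[\tilde a(x,\pi_\tau(x))\varphi_{xx}]-\tilde b(x,\pi_\tau(x))^\top\varphi_x+\beta\varphi ,
\]
and let $\cP^*$ be the same operator with $\pi^*$ in place of $\pi_\tau$. Equation \eqref{eq:value} reads $\cP v=\ell$. By Lemma \ref{lem:langevin}, the coefficients of $\cP$ are H\"older continuous on $(-\infty,t]\times\R^d$ for $t<T$. So $\beta-\cP$ generates a strong Markov process $Z_s=(\tau-s,X_s)$, and we set
\[
\cR\varphi(z)=\E_z\int_0^\infty e^{-\beta s}\varphi(Z_s)ds .
\]
Let $Q_r(z)=(\tau-r^2,\tau)\times B_r(x)$. Let $\mathbb W$ be the class of functions that belong to $W^{1,2}_p$ uniformly locally on $(-\infty,t]\times\R^d$, for all $p<\infty$ and $t<T$. We use Krylov's estimate \cite[Chapter 2]{K80} and, for $\varphi\in\mathbb W$, the Krylov-Safonov estimate \cite{KS}: for $\rho\le r\le1$,
\begin{align}
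\E_z\int_0^{r^2}|\varphi(Z_s)|ds&\le Cr^{d/(d+1)}\|\varphi\|_{L^{d+1}},\label{eq:Kup}\\
\osc_{Q_\rho(z)}\varphi&\le C(\rho/r)^\alpha\big\||\varphi|+r^2|\cP\varphi|\big\|_{L^\infty(Q_r(z))}.\label{eq:KS}
\end{align}
These constants do not depend on the continuity of the coefficients. In particular $\cR$ ignores Lebesgue null sets, it is finite on functions that are uniformly locally in $L^{d+1}$, and $\varphi=\cR\cP\varphi$ for $\varphi\in\mathbb W$.

The second identity below is the policy improvement formula from the proof of \cite[Proposition 3.3]{FW}. We verify it in the present setting.

\begin{proposition}\label{prop:improve}
We have $\cP g=k$ and $\partial_\tau v=\cR[I\one_{\{\tau>0\}}]$. Hence $g=\cR k$ is nonnegative and nonincreasing in $\tau$.
\end{proposition}

\begin{proof}
By \eqref{eq:value}, $\cP g=\beta V-\int(\bH^*-\lambda\ln\pi_\tau)\pi_\tau du=k$. For $\epsilon>0$,
\[
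\cP[v-v(\cdot-\epsilon,\cdot)]=\int(\bH^{\tau-\epsilon}-\lambda\ln\pi_\tau)\pi_\tau du-\int(\bH^{\tau-\epsilon}-\lambda\ln\pi_{\tau-\epsilon})\pi_{\tau-\epsilon}du .
\]
By Lemma \ref{lem:langevin}(a),(b), the right side equals $\int_{\tau-\epsilon}^\tau I(s,x)\one_{\{s>0\}}ds+o(\epsilon)$, uniformly for $\tau\le t<T$. Apply $\cR$, divide by $\epsilon$, and use Lebesgue differentiation and bounded convergence.
\end{proof}

\begin{lemma}\label{lem:point}
At every point of $(-\infty,T)\times\R^d$,
\begin{enumerate}
\item[(a)] $|(\cP-\cP^*)\varphi|\le C\min(\sqrt k,1)|\cD\varphi|$;
\item[(b)] $k\le C(I+|\cD g|^2)$;
\item[(c)] $\cP^*g\le Ce^{\osc_u(\bH^\tau-\bH^*)/\lambda}I\le Ce^{C|\cD g|}I$;
\item[(d)] $k\le C\int|u|^2\pi_\tau du+C\ln(2+I+|\cD g|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Pinsker's inequality. Part (b) is \eqref{eq:LSI} for $\pi^*$, together with $|\nabla_u(\bH^\tau-\bH^*)|\le C|\cD g|$. For (c), let $\Gamma\propto e^{\bH^\tau/\lambda}$. Then
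\[
\cP^*g=\int(\bH^\tau-\lambda\ln\pi^*)\pi^*du-\int(\bH^\tau-\lambda\ln\pi_\tau)\pi_\tau du=\lambda\KL(\pi_\tau|\Gamma)-\lambda\KL(\pi^*|\Gamma),
\]
and we apply \eqref{eq:LSI} to $\Gamma$. For (d), combine $-\ln\pi^*\le C(1+|u|^2)$, the bound $\mathcal F(\pi_\tau)\le C(1+I+|\cD g|^2+\int|u|^2\pi_\tau du)$, and \eqref{eq:entropy}.
\end{proof}

\section{Well-Posedness of the Coupled Dynamics}\label{sec:wp}

A global existence result is stated in \cite[Section 4]{FW}. Its hypotheses ask $\nabla_u\bH$ to be both bounded and dissipative in $u$, which cannot hold together, so we do not rely on it.

\begin{proposition}[Local existence]\label{prop:local}
There is a unique maximal solution, on an interval $[0,T)$ with $T>0$. If $T<\infty$, the norm of $v$ in $C_b^{1+\alpha/2,2+\alpha}((-\infty,t]\times\R^d)$ tends to infinity as $t\uparrow T$.
\end{proposition}

\begin{proof}
Suppose a solution is given up to time $t\ge0$, with norm at most $L_0$. Let $\mathcal K$ be the set of its extensions $\bar v$ to time $t+\epsilon$ with norm at most $L$. For large $L$ this set is nonempty: freeze the policy after time $t$ and solve the linear equation. Given $\bar v\in\mathcal K$, generate $\pi$ by \eqref{eq:policy}, and let $\mathcal T\bar v$ be the bounded solution of the corresponding linear equation $\cP v=\ell$.

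If $\epsilon\le1$ and $L\epsilon^{\alpha/2}\le1$, then $\|\cD\bar v\|\le C(1+L_0)$. Lemma \ref{lem:langevin}(b)--(d) then bounds the parabolic H\"older norms of $\tilde a,\tilde b,\ell$ in terms of $L_0$ and $t$ only. By Schauder's estimate, $\mathcal T\mathcal K\subset\mathcal K$ for a suitable $L=L(L_0,t)$.

The set $\mathcal K$ is complete for the distance $\sup_y\|\bar v-\bar v'\|_{W^{1,2}_2((t,t+\epsilon)\times B_1(y))}$. The difference $\mathcal T\bar v-\mathcal T\bar v'$ vanishes at time $t$, and by Lemma \ref{lem:langevin}(c),(d),
\[
|\cP(\mathcal T\bar v-\mathcal T\bar v')|(\tau,x)\le C_{L,t}\int_t^\tau|\cD(\bar v-\bar v')|(s,x)ds .
\]
The $W^{1,2}_2$ estimate, applied with the weights $\exp(-\sqrt{1+|x-y|^2})$, shows that $\mathcal T$ has Lipschitz constant at most $C_{L,t}\epsilon$. It is therefore a contraction for an $\epsilon$ depending only on upper bounds for $L_0$ and $t$. This gives existence, uniqueness and the continuation criterion.
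\end{proof}

To describe how the dynamics depends on large controls, put
\[
\varsigma(R)=\sup\big\{|u_i|\,(|\partial_{u_i}b|+|\partial_{u_i}a|)(x,u):\ x\in\R^d,\ 1\le i\le n,\ |u_i|\ge R\big\}.
\]
We consider two classes of models.
\begin{enumerate}
\item[(A)] $a(x,u)=\vartheta(x,u)A(x)$ with $\vartheta$ scalar, and $\varsigma(R)\to0$ as $R\to\infty$.
\item[(B)] $a$ and $b$ are arbitrary, and $U$ is replaced by $\kappa U$ in $f$ and $\pi_0$, where $\kappa\ge\kappa_0$ and $\kappa_0$ is a constant depending on the remaining data.
\end{enumerate}
The factorization in (A) is automatic if $d=1$ or if only the drift is controlled. The condition on $\varsigma$ holds, for example, if $b$ and $a$ are $C^2_b$ functions of $(x,\tanh u_1,\dots,\tanh u_n)$. Class (A) involves no smallness condition.

\begin{proposition}[Global existence]\label{prop:global}
In both cases $T=\infty$, and the policies have uniformly bounded second moments. In case (A), $\|v^\tau\|_{C^{2,\alpha}_b}\le Ce^{C\tau}$, the functions $\partial_\tau v$, $v_x$ and $\tr[Av_{xx}]$ are bounded, $\partial_\tau v$ is uniformly H\"older in $(\tau,x)$, and $v_x$ is uniformly H\"older in $x$. In case (B), $\sup_\tau\|v^\tau\|_{C_b^{2,\alpha}}<\infty$.
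\end{proposition}

\begin{proof}
\emph{Step 1 (Case (A): uniform bounds).} We may take $A=a(\cdot,0)$, so that $\vartheta\in C_b^2$ is bounded away from zero. Put $w=\partial_\tau v\ge0$ and $\Sigma=\frac12\tr[Av_{xx}]$. Then
\begin{equation}\label{eq:Sigma}
\bH^\tau=f+b^\top v_x+\vartheta\Sigma,\qquad \tilde\vartheta\,\Sigma=w+\beta v-\tilde b^\top v_x-\ell ,
\end{equation}
and $v^0\le v\le V$ by Proposition \ref{prop:improve}. Let $L=\|w\|+\|v_x\|+\|\Sigma\|$, with norms over $(-\infty,t]\times\R^d$. Suppose that $L\to\infty$ as $t\uparrow T$.

Lemma \ref{lem:langevin}(a) gives $I+\mathcal F(\pi_\tau)\le CL^2$. Part (e) bounds the second moments by $C(1+R^2+\varsigma(R)L)$ for every $R$. Hence $\|\ell\|=o(L)$ by \eqref{eq:ell}. The interior gradient estimate for $\tr[Av_{xx}]=2\Sigma$, on balls of radius $L^{-1/2}$, gives $\|v_x\|\le C\sqrt L$. By \eqref{eq:Sigma} there is therefore a point $z$ with $w(z)\ge cL$.

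By Proposition \ref{prop:improve}, $w\in\mathbb W$ and $|\cP w|\le CL^2$. Estimate \eqref{eq:KS} with $r=L^{-1/2}$ yields $w\ge cL/2$ on $Q_\rho(z)$, where $\rho=c'L^{-1/2}$. Integrating in $\tau$, we get $\osc_{Q_\rho(z)}v\ge cc'^2/2$. On the other hand, \eqref{eq:KS} for $v$ with $r=(1+\|\ell\|)^{-1/2}$ gives $\osc_{Q_\rho(z)}v\le C(\rho/r)^\alpha=o(1)$. This contradiction shows that $L$ stays bounded. So do $M$, $I$, $\ell$ and the second moments. The H\"older bounds for $w$ and $v_x$ follow from \eqref{eq:KS} and the elliptic $W^{2}_p$ estimate.

\emph{Step 2 (Case (A): continuation).} For $|x-x'|\le1$ let $D(\tau)=\cW(\pi_\tau(x),\pi_\tau(x'))$. By \eqref{eq:Sigma} and Lemma \ref{lem:langevin}(d),
\[
|\Sigma(\tau,x)-\Sigma(\tau,x')|\le C|x-x'|^\alpha+CD(\tau).
\]
Inserting this in Lemma \ref{lem:langevin}(c) and applying Gronwall's inequality, we obtain $D(\tau)\le Ce^{C\tau}|x-x'|^\alpha$. The elliptic Schauder estimate gives $\|v^\tau\|_{C_b^{2,\alpha}}\le Ce^{C\tau}$. The coefficients of $\cP v=\ell$ are also Lipschitz in $\tau$, so the parabolic Schauder estimate and Proposition \ref{prop:local} give $T=\infty$.

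\emph{Step 3 (Case (B)).} In \eqref{eq:policy}, pass to the control variable $\sqrt\kappa\,u$ and the time $\kappa\tau$, with $\kappa\ge1$. The new cost $\kappa U(\cdot/\sqrt\kappa)$ has the same Hessian bounds as $U$, and each $u$-derivative of $f_0,f_1,a,b$ gains a factor $\kappa^{-1/2}$. The reward $\ell$ changes by a constant, which only shifts $v$ and which we discard. In the new variables Lemma \ref{lem:langevin} holds with constants independent of $\kappa$. Consider the times $t<T$ such that, on $[0,t]$,
\begin{equation}\label{eq:boot}
M\le c_U/2,\qquad \cW(\pi_\tau(x),\pi_\tau(x'))\le|x-x'|^\alpha\quad\text{for }|x-x'|\le1 .
\end{equation}
They form a relatively closed interval, which contains $0$ for large $\kappa$. For such $t$, the coefficients $\tilde a,\tilde b,\ell$ are bounded in $C_b^{0,\alpha}(\R^d)$ uniformly in $\tau\le t$. Schauder's estimate in $x$ requires only measurability in $\tau$ \cite{KP}, and gives $\sup_{\tau\le t}\|v^\tau\|_{C_b^{2,\alpha}}\le C$, independently of $t$ and $\kappa$. Thus $M\le C\kappa^{-1/2}$, and the right side of Lemma \ref{lem:langevin}(c) is at most $C\kappa^{-1/2}|x-x'|^\alpha$. For large $\kappa$ this improves both bounds in \eqref{eq:boot} by a factor $2$. By the local regularity of $v$, they persist slightly beyond $t$. Hence \eqref{eq:boot} holds on $[0,T)$, and $T=\infty$ as in Step 2.
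\end{proof}

\section{Convergence analysis}\label{sec:conv}

We return to general $a$ and $b$ and fix a solution on $[0,T)$. Our only hypothesis on it is the following, and constants may now depend on $m_2$.

\begin{assumption}\label{ass:moment}
$m_2:=\sup_{\tau<T,\,x\in\R^d}\int|u|^2\pi_\tau(x,u)du<\infty$.
\end{assumption}

By Lemma \ref{lem:langevin}(a), this holds if $\cD v$ is bounded. By Lemma \ref{lem:langevin}(e), it holds for every solution if $\varsigma(R)=0$ for some $R$, that is, if $b$ and $a$ depend on $u$ only through its projection onto a box.

Our goal is to bound $g=\cR k$ by $\cR I$, up to a small multiple of
\[
N(\tau)=\sup_{s\le\tau}e^{-\beta(\tau-s)/2}\|g(s,\cdot)\| .
\]
Note that $g\le N\le\|g(0,\cdot)\|$, and $N(\tau-s)\le e^{\beta s/2}N(\tau)$ for $s\ge0$. Let $\langle\varphi\rangle_Q$ be the Lebesgue average over $Q$, and define the averages along the state process
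\[
\cA_h\varphi(z)=\frac{\beta}{1-e^{-\beta h}}\,\E_z\int_0^he^{-\beta s}\varphi(Z_s)ds .
\]
The first lemma is a form of Hopf's maximal ergodic inequality. It takes the place of covering arguments.

\begin{lemma}\label{lem:hopf}
Let $E$ be a Borel set and $\varphi\ge0$ a Borel function. If for a.e.\ $z\in E$ there is $h>0$ with $\cA_h\one_E(z)<\cA_h\varphi(z)$, then $\cR\one_E\le\cR\varphi$ everywhere.
\end{lemma}

\begin{proof}
By left continuity in $h$, we may take $h$ rational. Let $K$ be a compact subset of the points of $E$ at which one of the first $j$ positive rationals works, and let $h(z)$ be the first that does. Let $T_1$ be the entrance time of $Z$ into $K$, and $T_{i+1}$ the first entrance time from $T_i+h(Z_{T_i})$ on. The intervals $[T_i,T_i+h(Z_{T_i}))$ are disjoint. Their lengths are bounded below, so they cover all visits to $K$. The strong Markov property at each $T_i$ gives $\cR\one_K\le\cR\varphi$. Conclude by inner regularity and let $j\to\infty$.
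\end{proof}

\begin{lemma}\label{lem:lower}
There is $\varepsilon_0\in(0,\frac12]$ such that, for Borel $\varphi\ge0$, $z=(\tau,x)$, $y\in\R^d$, $r\le1$, $t\ge2r^2$, $h\ge t+r^2$ and $0<\varepsilon\le\varepsilon_0$,
\[
\langle\varphi^\varepsilon\rangle_{Q_r(\tau-t,y)}^{1/\varepsilon}\le\exp\big(C(h+|y-x|^2)/r^2\big)\,\cA_h\varphi(z).
\]
\end{lemma}

\begin{proof}
We use two known estimates, whose constants depend only on $d$ and on the bounds and ellipticity of the coefficients. By \cite[Section 3]{K12} (see also \cite[Section 5]{K21}), if $|x-y|\le r/2$ and $r\le 1$, then
\[
r^2\langle\varphi^{\varepsilon_0}\rangle^{1/\varepsilon_0}_{Q_r(\tau-r^2,y)}\le C\,\E_z\int_0^{2r^2}\varphi(Z_s)ds .
\]
By \cite{KS}, $\mathbb P_z(|X_{\rho^2}-y|\le\rho)\ge c$ if $|x-y|\le2\rho$ and $\rho\le1$.

Split the time $t'=t-r^2\ge r^2$ into $j=\lceil(4t'+|y-x|^2)/r^2\rceil$ steps of length $\rho^2$. Then $|y-x|/j\le\rho\le r/2$. Using the second estimate $j$ times along the segment from $x$ to $y$ gives $\mathbb P_z(|X_{t'}-y|\le r/2)\ge c^j$. Apply the first estimate at time $t'$, and Jensen's inequality for $\varepsilon<\varepsilon_0$. The factors $e^{\beta h}$ and $h/r^2$ are absorbed in the exponential.
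\end{proof}

The next lemma estimates solutions of the \emph{optimal} equation against the occupation measure of the \emph{current} policies.

\begin{lemma}\label{lem:CZ}
There is $p_0$ with the following property. Let $|q|\le1$, let $\phi\in\mathbb W$ be the bounded solution of $\cP^*\phi=q$, and put $\psi=|\cD\phi|$ and $\bar\phi(\tau)=\|\phi(\tau-2,\cdot)\|$. Then
\begin{equation}\label{eq:CZ}
\cR\psi^p\le C_p\,\cR[q^2+\bar\phi]\qquad\text{for }p\ge p_0 .
\end{equation}
Moreover, for all $z$, all $r,s>0$ and all points $(t,y),(t-s,y)\in\overline Q_r(z)$,
\begin{equation}\label{eq:modulus}
|\phi(t,y)-\phi(t-s,y)|\le Cs\big((r^2/s)^{1/4}+\cA_{r^2}\psi(z)\big).
\end{equation}
\end{lemma}

\begin{proof}
The coefficients of $\cP^*$ are H\"older continuous and independent of $\tau$. Thus $\phi(\tau,\cdot)=\int_0^\infty S_sq(\tau-s,\cdot)ds$ and $|\phi|\le1/\beta$, where the semigroup $S_s$ has a kernel bounded by $Cs^{-d/2}e^{-c_0|y-y'|^2/s}$ for $s\le2$ \cite{Fr}. Put $\mu=\sup_{h>0}\cA_h(q^2)\le1$. Lemma \ref{lem:hopf} gives $t\,\cR\one_{\{\mu>t\}}\le\cR q^2$, and therefore
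\begin{equation}\label{eq:max}
\cR\mu^2\le2\cR q^2 .
\end{equation}

\emph{Step 1 (Gaussian averages of $q$).} Fix $z$, translated to the origin, and let
\[
m(s)=s^{-d/2}\int e^{-c_0|y|^2/(2s)}|q(-s,y)|dy .
\]
Since $|q|\le|q|^{2\varepsilon}$, Lemma \ref{lem:lower} gives $\langle|q|\rangle_{Q_r(-2r^2,y)}\le Ce^{C\varepsilon|y|^2/r^2}\mu(z)^\varepsilon$ for $r\le1$. Fix $\varepsilon\le\varepsilon_0$ with $C\varepsilon<c_0/12$. Summing over $y$ in a lattice of mesh comparable to $r$ gives $\int_{2r^2}^{3r^2}m\,ds\le Cr^2\mu(z)^\varepsilon$. Summing over a geometric sequence of radii,
\begin{equation}\label{eq:m}
\int_0^tm(s)ds\le Ct\,\mu(z)^\varepsilon,\qquad t\le2 .
\end{equation}
Set $\nu=\mu^{\varepsilon/2}+\bar\phi$, which is a bounded function.

\emph{Step 2 (Oscillation at each scale).} For $r\le1$, let $\phi^r$ be the bounded solution of $\cP^*\phi^r=q\one_{\{\tau<-2r^2\}}$. The number $\xi_r=|\cD\phi^r(0,0)|$ depends continuously on $r$. On $Q_r$,
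\[
\phi^r(-t,\cdot)=S_{2-t}\phi(-2,\cdot)+\int_{2r^2}^2S_{s-t}q(-s,\cdot)ds .
\]
The first two space derivatives of the first term are bounded by $C\bar\phi(0)$. The integrand solves the homogeneous equation in $Q_{\sqrt{3s/4}}$ and is bounded there by $Cm(s)$. By the interior Schauder estimate, its first two space derivatives oscillate by at most $C(r/\sqrt s)^\alpha s^{-1}m(s)$ on $Q_r$. With \eqref{eq:m} we obtain
\begin{equation}\label{eq:far}
\osc_{Q_r}\cD\phi^r\le C\nu(z),\qquad \xi_1\le C\nu(z).
\end{equation}

Next let $\eta\in(0,1)$ and $D=(-2r^2,-\eta r^2)\times B_{2r}$. For $\eta r^2<t<s<2r^2$, the kernel bound gives
\[
\int_{B_{2r}}|S_{s-t}q(-s,\cdot)|dy\le C_\eta\int e^{-c_0|y|^2/(2s)}|q(-s,y)|dy\le C_\eta r^dm(s).
\]
Since $|q|\le1$ and $|\phi-\phi^r|\le2r^2$, \eqref{eq:m} now implies
\[
\int_D\big(q^2+r^{-4}|\phi-\phi^r|^2\big)\le C_\eta r^{d+2}\mu(z)^\varepsilon .
\]
The interior $W^{1,2}_2$ estimate for $\phi-\phi^r$ in $D$, which is valid up to the top of $D$, and \eqref{eq:far} yield
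\begin{equation}\label{eq:osc}
\int_{Q_r\cap\{\tau<-\eta r^2\}}|\psi-\xi_r|^2\le C_\eta r^{d+2}\nu(z)^2 .
\end{equation}

\emph{Step 3 (Proof of \eqref{eq:CZ}).} Let $\eta,\theta$ be small and $t>0$. Suppose that $z$ is a parabolic Lebesgue point of $\psi$, with $\psi(z)>3t$ and $\nu(z)\le\theta t$. By \eqref{eq:osc}, $\xi_r>2t$ for small $r$, while $\xi_1<2t$ by \eqref{eq:far}. Choose $r$ with $\xi_r=2t$, and let $h=\eta r^2$.

By \eqref{eq:osc}, the set $\{\psi\notin(t,3t)\}\cap Q_r\cap\{\tau<-\eta^2r^2\}$ has measure at most $C_\eta\theta^2r^{d+2}$. The times $s\le\eta^2r^2$ carry weight at most $C\eta$ in $\cA_h$. The process $X$ leaves $B_r$ before time $h$ with probability at most $C\eta$. Hence, by \eqref{eq:Kup},
\[
\cA_h\one_{\{\psi\notin(t,3t)\}}(z)\le C\eta+C\eta^{-1}(C_\eta\theta^2)^{1/(d+1)}\le C_1\eta
\]
once $\theta=\theta(\eta)$ is small, with $C_1$ independent of $\eta$. If $C_1\eta\le\frac12$, it follows that $\cA_h\one_{\{\psi>3t\}}(z)<3C_1\eta\,\cA_h\one_{\{\psi>t\}}(z)$. Lemma \ref{lem:hopf} gives
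\[
\cR\one_{\{\psi>3t\}}\le3C_1\eta\,\cR\one_{\{\psi>t\}}+\cR\one_{\{\nu>\theta t\}} .
\]
Choose $\eta$ with $3^{p+1}C_1\eta\le\frac12$ and integrate against $pt^{p-1}dt$. As $\cR\psi^p$ is finite, we get $\cR\psi^p\le C_p\cR\nu^p$. For $p\ge p_0:=4/\varepsilon$ we have $\nu^p\le C_p(\mu^2+\bar\phi)$, and \eqref{eq:max} proves \eqref{eq:CZ}.

\emph{Step 4 (Proof of \eqref{eq:modulus}).} Let $r\le1$. By the rescaled $W^{1,2}_p$ estimate and the Sobolev embedding, the increment of $\phi-\phi^r$ is at most $Cr^2(s/r^2)^{3/4}$. By its equation and \eqref{eq:far}, $|\partial_\tau\phi^r|\le C(1+\xi_r)$ on $Q_r$. By \eqref{eq:osc}, $\psi\ge\xi_r-C$ on at least half of $Q_{r/\sqrt3}(-2r^2/3,0)$. Lemma \ref{lem:lower} then gives $\xi_r\le C+C\cA_{r^2}\psi(z)$, and \eqref{eq:modulus} follows. For $r>1$, the global bound $Cs^{3/4}$ on the increment of $\phi$ suffices.
\end{proof}

From now on we fix $p_1=(d+1)/\varepsilon_0$ and $p=\max(p_0,p_1+1)$, so that $p\ge3$. We decompose the gap at a small height $\delta$.

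\begin{lemma}\label{lem:decomp}
There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, we can write $g=\delta\phi+\omega$ with $\phi\in\mathbb W$ and
\[
0\le\delta\phi\le N,\qquad|\cP^*\phi|\le1,\qquad \cP^*\phi=\sgn\omega\quad\text{a.e.\ on }\Omega:=\{\omega\ne0\}.
\]
With $\psi=|\cD\phi|$,
\begin{equation}\label{eq:weak}
\cR[\one_\Omega+\psi^p]\le CN/\delta,\qquad \cR\big[\min(|\cD g|,\delta)^2\big]\le C\delta N .
\end{equation}
\end{lemma}

\begin{proof}
The map $\phi\mapsto(\cP^*+j\delta)^{-1}[\tanh(j(g-\delta\phi))+j\delta\phi]$ contracts the supremum norm by the factor $j\delta/(\beta+j\delta)$. Its fixed point satisfies $\cP^*\phi_j=\tanh(j(g-\delta\phi_j))$. By the $W^{1,2}_p$ estimates, a subsequence converges locally uniformly, and weakly in $W^{1,2}_{p,\mathrm{loc}}$, to some $\phi\in\mathbb W$. Then $q=\cP^*\phi$ satisfies $|q|\le1$, and $q=\sgn\omega$ a.e.\ on $\Omega$.

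Where $\phi<0$ we have $q=1$, so $\phi\ge0$ by the maximum principle. On $\{t\le\tau\}$, the function $N(\tau)e^{\beta(\tau-t)/2}$ is a supersolution for $\cP^*$ and dominates $g$. Where $\delta\phi$ exceeds it we have $q=-1$. The maximum principle gives $\delta\phi\le N$, and in particular $\cR\bar\phi\le CN/\delta$.

Apply $\varphi=\cR\cP\varphi$ to $\varphi=\sqrt{\omega^2+\epsilon^2}$ and let $\epsilon\to0$. By convexity, $|\omega|\le\cR[\sgn(\omega)\cP\omega]$. Since $\cP\omega=k-\delta q-\delta(\cP-\cP^*)\phi$, Lemma \ref{lem:point}(a) yields
\[
\delta\cR\one_\Omega\le\cR k+C\delta\cR[\sqrt k\,\psi\one_\Omega]\le C\cR k+\delta^2\cR[\one_\Omega+\psi^p].
\]
Because $\cR k=g\le N$, for $\delta\le\frac12$ we get
\begin{equation}\label{eq:Omega}
\cR\one_\Omega\le CN/\delta+2\delta\cR\psi^p .
\end{equation}
Almost everywhere on $\Omega^c$ the derivatives of $\omega$ vanish, so $|q|\le k/\delta+C\sqrt k\,\psi$ there. If $k\ge\delta$, then $q^2\le1\le k/\delta$. If $k<\delta$, then $q^2\le2k/\delta+Ck(1+\psi^p)$. Thus $q^2\le\one_\Omega+Ck/\delta+C\delta\psi^p$ a.e. By \eqref{eq:CZ} and \eqref{eq:Omega},
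\[
\cR\psi^p\le CN/\delta+C\delta\cR\psi^p .
\]
For small $\delta_0$, this and \eqref{eq:Omega} give the first bound in \eqref{eq:weak}. Up to a null set, $\{|\cD g|>\delta\}\subset\Omega\cup\{\psi>1\}$. As the height is arbitrary, $\cR\one_{\{|\cD g|>t\}}\le CN/t$ for all $t\le\delta_0$. Integrating against $2t\,dt$ over $(0,\delta)$ gives the second bound.
\end{proof}

We next show that the remainder can only be positive where the policy dissipates nearby, up to an error controlled by \eqref{eq:weak}.

\begin{lemma}\label{lem:ABP}
If $\delta_0$ is small enough, then $\omega^++\cR\one_{\{\omega>0\}}\le C_\delta\cR I+C\delta N$.
\end{lemma}

\begin{proof}
We claim that, for a suitable $C_\delta$, the function $\Psi=C_\delta I+\delta^2\psi^p$ has this property:
\begin{equation}\label{eq:claim}
\text{if }\omega(z)>0,\text{ then }\cA_h\Psi(z)>1\text{ for some }h\ge\omega(z).
\end{equation}
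Granting this, $\cR\one_{\{\omega>0\}}\le\cR\Psi$ by Lemma \ref{lem:hopf}. Also $\cR\Psi(z)\ge(1-e^{-\beta h})/\beta\ge c\,\omega(z)$, because $\omega\le\|g(0,\cdot)\|$. The lemma then follows from \eqref{eq:weak}.

\emph{Step 1 (Choice of scale).} Translate $z$ to the origin and put $\theta=\delta^3$. Let $\rho>0$ be the largest radius with $\max_{\overline Q_\rho}\omega\ge\theta\rho^2$, and set $s=\theta\rho^2$ and $h=4\rho^2$. Then
\[
\omega(z)\le s\le\|g(0,\cdot)\|,\qquad \omega\le4s\text{ on }\overline Q_{2\rho},\qquad \omega(t_0,y_0)=s\text{ for some }(t_0,y_0)\in\overline Q_\rho .
\]
Since $g$ is nonincreasing in $\tau$, \eqref{eq:modulus} with $r=2\rho$ gives
\[
\omega(t_0-s,y_0)\ge s\big(1-C\delta^{1/4}-C\delta\cA_h\psi(z)\big).
\]
If the left side is less than $s/2$, then $\cA_h\psi(z)\ge c/\delta$. By Jensen's inequality, $\cA_h\Psi(z)\ge c^p\delta^{2-p}>1$ for small $\delta_0$, which is \eqref{eq:claim}. So assume $\omega(t_0-s,y_0)\ge s/2$.

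\emph{Step 2 (The contact set).} On $Q=Q_\rho(t_0-s,y_0)\subset Q_{2\rho}$ consider
\[
\Phi(t,y)=\omega(t,y)-4\theta\big(|y-y_0|^2+t_0-s-t\big).
\]
It is nonpositive on the parabolic boundary of $Q$, and $s/2\le\sup\Phi\le4s$. Put $Y=|\partial_\tau\Phi|+|\Phi_{xx}|$. The Aleksandrov-Krylov-Tso estimate (\cite{Tso}, \cite[Chapter VII]{Lie}) states that $(\sup\Phi)^{d+1}\le C\rho^d\int_EY^{d+1}$, where
\[
E=Q\cap\{\Phi>0,\ \partial_\tau\Phi\ge0,\ \Phi_{xx}\preceq0,\ |\Phi_x|\le\rho^{-1}\sup\Phi\}.
\]
Hence $\langle Y^{d+1}\one_E\rangle_Q\ge c\theta^{d+1}$. Take $r^2=cs$, with $c$ so small that $r\le1$ and $2r^2\le s$. Cover $Q$ by $C_\delta$ cylinders $Q_r(-t,y)$ with $s\le t\le3\rho^2$ and $|y|\le2\rho$. On one of them the average of $Y^{d+1}\one_E$ is at least $c_\delta$. Lemma \ref{lem:lower} with $\varepsilon=\varepsilon_0$ gives
\begin{equation}\label{eq:contact}
\cA_h[Y^{p_1}\one_E](z)\ge c_\delta>0 .
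\end{equation}

\emph{Step 3 (Dissipation on the contact set).} On $E$ we have $\omega>0$ and $|\omega_x|\le12\theta\rho\le C\delta^{3/2}$. By ellipticity, both $\cP\omega$ and $\cP^*\omega$ are at least $cY-C\delta^{3/2}$ a.e.\ on $E$. For small $\delta_0$, the bound for $\cP^*\omega$ gives
\begin{equation}\label{eq:residual}
\cP^*g=\delta+\cP^*\omega\ge\delta/2 .
\end{equation}
The bound for $\cP\omega=k-\delta\cP\phi$ gives $Y\le C(1+k+\psi)$. In addition $|\cD g|\le C(1+Y+\psi)$. By Lemma \ref{lem:point}(d) and Assumption \ref{ass:moment}, $k\le C\ln(2+I+|\cD g|)$. Absorbing the logarithm of $|\cD g|$, we find
\[
Y+|\cD g|\le C\big(\psi+\ln(2+I)\big)\quad\text{a.e.\ on }E .
\]
Let $\Lambda\ge1$. Where $\psi\le\Lambda$ and $I\le1$ we have $|\cD g|\le C\Lambda$. So \eqref{eq:residual} and Lemma \ref{lem:point}(c) give $I\ge c_{\delta,\Lambda}>0$ a.e.\ on $E\cap\{\psi\le\Lambda\}$, and therefore $Y^{p_1}\le C_{\delta,\Lambda}I$ there. On $E\cap\{\psi>\Lambda\}$ we have $Y^{p_1}\le CI+C\psi^{p_1}$. Altogether,
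\[
Y^{p_1}\one_E\le C_{\delta,\Lambda}I+C\Lambda^{-1}\psi^p\quad\text{a.e.}
\]
The constant $c_\delta$ in \eqref{eq:contact} does not depend on $\Lambda$. Choosing $\Lambda$ with $C\Lambda^{-1}\le c_\delta\delta^2/2$ proves \eqref{eq:claim}.
\end{proof}

\begin{proposition}[The dissipation controls the gap]\label{prop:PL}
For every $\eta>0$ we have $g\le C_\eta\cR I+\eta N$ on $(-\infty,T)\times\R^d$.
\end{proposition}

\begin{proof}
Almost everywhere on $\Omega^c$, $\delta\cP\phi=k$ and $|\cD g|=\delta\psi$. By Lemma \ref{lem:point}(b),
\[
\delta\cP\phi\le C\big(I+\min(|\cD g|,\delta)^2+\delta^2\psi^p\big)\quad\text{a.e.\ on }\Omega^c .
\]
On $\Omega$, Lemma \ref{lem:point}(a) gives $\delta\cP\phi\le\one_{\{\omega>0\}}+C\delta\sqrt k\,\psi$. By the Cauchy-Schwarz inequality and \eqref{eq:weak},
\[
\delta\cR[\sqrt k\,\psi\one_\Omega]\le\delta\sqrt{N}\sqrt{CN/\delta}\le C\sqrt\delta\,N .
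\]
Now $g=\omega+\cR[\delta\cP\phi]$, so \eqref{eq:weak} and Lemma \ref{lem:ABP} give $g\le C_\delta\cR I+C\sqrt\delta\,N$. Choose $\delta$ small.
\end{proof}

To measure the policies, let $\chi(\tau,x)=\int(\pi_\tau/\pi^*-1)^2\pi^*du$. Let $\gamma$ be the largest constant such that
\[
\gamma\,\mathrm{Var}_{\pi^*(x)}(\varphi)\le\lambda\int|\nabla\varphi|^2\pi^*(x,u)du\qquad\text{for all }x\text{ and }\varphi .
\]
By \eqref{eq:LSI}, $\gamma>0$ and $\cW^2(\pi_\tau,\pi^*)\le Ck\le C\chi$. By Assumption \ref{ass:data}(iii), $\chi(0,\cdot)$ is bounded. For fixed $x$, the drift in \eqref{eq:policy} differs from $\nabla_u\bH^*$ by at most $C|\cD g|$. Hence $\varrho=\pi_\tau/\pi^*$ is the variational solution in $L^2(\pi^*)$ of the Fokker-Planck equation, and
\[
\tfrac12\partial_\tau\chi=-\lambda\int|\nabla_u\varrho|^2\pi^*du+\int\varrho\,\nabla_u\varrho^\top\nabla_u(\bH^\tau-\bH^*)\,\pi^*du .
\]
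By Young's inequality, for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:chi}
\partial_\tau\chi\le-2(1-\epsilon)\gamma\chi+C\epsilon^{-1}|\cD g|^2(1+\chi).
\end{equation}

\begin{theorem}[Exponential convergence]\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:moment} hold. There are $C,c>0$, depending only on the data and $m_2$, such that
\begin{equation}\label{eq:main}
0\le V(x)-v^\tau(x)\le Ce^{-c\tau}\qquad\text{for all }x\in\R^d,\ 0\le\tau<T .
\end{equation}
If $T=\infty$, then for all $\tau\ge0$ and $y\in\R^d$,
\begin{equation}\label{eq:mean}
\int_{Q_1(\tau,y)}\Big(\cW^2(\pi_s(x),\pi^*(x))+\min\big(|\cD v^s(x)-\cD V(x)|,1\big)^2\Big)dx\,ds\le Ce^{-c\tau}.
\end{equation}
In that case, moreover, $\cW^2(\pi_\tau(x),\pi^*(x))+\chi(\tau,x)\le C_xe^{-c\tau}$ for all $\tau\geq 0$, at almost every $x$ for which $\sup_\tau|\cD v^\tau(x)|<\infty$.
\end{theorem}

\begin{proof}
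For $\tau\le0$, $I$ equals the bounded function $I(0,\cdot)$. By Proposition \ref{prop:improve}, $\cR I\le-\partial_\tau g+Ce^{-\beta\tau}$ for $\tau\ge0$. Proposition \ref{prop:PL} with $\eta=\frac14$ gives $c_1>0$ with
\[
\partial_\tau g\le-c_1g+\tfrac14c_1N+Ce^{-\beta\tau}.
\]
Let $c=\frac12\min(\beta,c_1)$ and $K=\sup_{0\le s\le t}e^{cs}\|g(s,\cdot)\|$, where $t<T$. Then $N(s)\le Ke^{-cs}$ on $[0,t]$. Integrating at fixed $x$, we obtain for $s\le t$
\[
e^{cs}g(s,x)\le\|g(0,\cdot)\|+\frac{c_1K/4+C}{c_1-c}\le C+\frac K2 .
\]
Hence $K\le2C$. This proves \eqref{eq:main}, and also $N(\tau)\le Ce^{-c\tau}$.

Let $\varphi$ be the integrand in \eqref{eq:mean}. It is bounded by Assumption \ref{ass:moment}, and $\cR\varphi\le CN$ by $\cR k=g$ and \eqref{eq:weak}. Lemma \ref{lem:lower} at the point $(\tau+2,y)$, with $r=1$, $t=2$ and $h=3$, gives
\[
\int_{Q_1(\tau,y)}\varphi\le C\int_{Q_1(\tau,y)}\varphi^{\varepsilon_0}\le Ce^{-c\varepsilon_0\tau}.
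\]
This is \eqref{eq:mean} with a smaller $c$. By Fubini's theorem, $\int_0^\infty e^{c\tau/2}\min(|\cD g(\tau,x)|,1)^2d\tau<\infty$ for a.e.\ $x$. If $\cD g(\cdot,x)$ is bounded, the truncation can be removed. Then \eqref{eq:chi} and Gronwall's inequality give the last claim, after decreasing $c$ once more.
\end{proof}

With more regularity, the rate improves to an explicit one.

\begin{theorem}[Optimal exponent]\label{thm:sharp}
Let Assumption \ref{ass:data} hold. Suppose that the model is of class (A), or of class (B), or that $T=\infty$ and $\sup_\tau\|v^\tau\|_{C^{2,\alpha}_b}<\infty$. Then for every $\epsilon>0$ there is $C_\epsilon$, which may depend on the solution, such that for all $\tau\ge0$,
\begin{align*}
\|v^\tau-V\|+\|v_x^\tau-V_x\|+\|v^\tau_{xx}-V_{xx}\|&\le C_\epsilon e^{-(\min(\beta,2\gamma)-\epsilon)\tau},\\
\sup_x\big(\cW^2(\pi_\tau(x),\pi^*(x))+\chi(\tau,x)\big)&\le C_\epsilon e^{-(2\min(\beta,\gamma)-\epsilon)\tau}.
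\end{align*}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:global}, in each case $T=\infty$, Assumption \ref{ass:moment} holds, and $\|v^\tau\|_{C_b^{2,\alpha}}\le Ce^{C\tau}$. Write $\mathsf r(\varphi)=\liminf_{\tau\to\infty}(-\tau^{-1}\ln\|\varphi(\tau,\cdot)\|)$ for the decay exponent. Theorem \ref{thm:main} gives $\mathsf r(g)>0$. By \eqref{eq:chi},
\begin{equation}\label{eq:rchi}
\mathsf r(k)\ge\mathsf r(\chi)\ge2\min(\gamma,\mathsf r(\cD g))\qquad\text{if }\mathsf r(\cD g)>0 .
\end{equation}

\emph{Step 1 ($\mathsf r(k)>0$).} If the $C^{2,\alpha}_b$ norms are bounded, interpolation gives $\mathsf r(\cD g)>0$, and \eqref{eq:rchi} applies. It remains to treat class (A). There $e_\tau=\|g\|+\|g_x\|+\|\partial_\tau g\|$, evaluated at time $\tau$, decays exponentially, by interpolation with the H\"older bounds of Proposition \ref{prop:global}. Let $\zeta=k/\tilde\vartheta$ and $\Sigma^*=\frac12\tr[AV_{xx}]$. The identity $\cP g=k$ gives $\Sigma-\Sigma^*=\zeta+O(e_\tau)$. Consequently
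\[
\nabla_u(\bH^*+\zeta\vartheta)=\nabla_u\bH^\tau+O(e_\tau),\qquad \cP^*g\ge c\zeta-Ce_\tau .
\]
Recall that $k=\beta V-\int(\bH^*-\lambda\ln\pi_\tau)\pi_\tau du$, and that $I$ is bounded in this class. By Lemma \ref{lem:langevin}(b), for a.e.\ $\tau$,
\[
\tilde\vartheta\,\partial_\tau\zeta=\partial_\tau k-\zeta\partial_\tau\tilde\vartheta=-\int\nabla_u(\bH^*+\zeta\vartheta-\lambda\ln\pi_\tau)^\top\nabla_u(\bH^\tau-\lambda\ln\pi_\tau)\pi_\tau du\le-I+Ce_\tau .
\]
By \eqref{eq:Sigma}, $\bH^\tau-\bH^*$ is bounded, so $I\ge c\,\cP^*g$ by Lemma \ref{lem:point}(c). Thus $\partial_\tau\zeta\le-c\zeta+Ce_\tau$, and $\mathsf r(k)>0$.

\emph{Step 2 (Improving the exponents).} From $g=\cR k$ we get $\mathsf r(g)\ge\min(\beta,\mathsf r(k))$. By Lemma \ref{lem:point}(a), $|\cP^*g|\le k+C\sqrt k\,|\cD g|$. The $W^{1,2}_p$ estimates with large exponent give, for each $\epsilon\in(0,1)$,
\[
\|g(\tau,\cdot)\|_{C_b^{1,1-\epsilon}}\le C_\epsilon\sup_{\tau-1\le s\le\tau}\big(\|g(s,\cdot)\|+\|\cP^*g(s,\cdot)\|\big).
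\]
By interpolation, $\|\cD g(\tau,\cdot)\|$ is at most $C_\epsilon\|g(\tau,\cdot)\|_{C_b^{1,1-\epsilon}}^{\alpha/(\alpha+\epsilon)}(Ce^{C\tau})^{\epsilon/(\alpha+\epsilon)}$. Letting $\epsilon\to0$,
\[
\mathsf r(\cD g)\ge\min\big(\beta,\ \mathsf r(k),\ \mathsf r(\cD g)+\tfrac12\mathsf r(k)\big).
\]
Since $\mathsf r(\cD g)>-\infty$ and $\mathsf r(k)>0$, this forces $\mathsf r(\cD g)\ge\min(\beta,\mathsf r(k))>0$. Now \eqref{eq:rchi} gives $\mathsf r(k)\ge\min(2\gamma,2\beta,2\mathsf r(k))$, and hence $\mathsf r(k)\ge2\min(\beta,\gamma)$. Therefore $\mathsf r(g)$ and $\mathsf r(\cD g)$ are at least $\min(\beta,2\gamma)$, and $\mathsf r(\chi)\ge2\min(\beta,\gamma)$ by \eqref{eq:rchi}.
\end{proof}

\begin{remark}
If $\nabla^2_{uu}\bH^*\preceq-\kappa\mathbf I_n$ for all $x$, then $\gamma\ge\kappa$ by the Bakry-\'Emery criterion. So Theorem \ref{thm:sharp} recovers the policy exponent $2\min(\beta,\kappa)$ of \cite[Proposition 5.3]{FW} without the monotonicity conditions. Those conditions are restrictive. At $\tau=0$ we have $\int(\bH^0-\lambda\ln\pi_0)\pi_0du=\beta v^0$, so (MC II) of \cite{FW}, for two runs $v$ and $\tilde v$, reads $\beta|v^0_x-\tilde v_x^0|^2\le0$. When the second run is the optimal one, this requires $V-v^0$ to be constant.
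\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Optimality of the exponent}

Let $d=n=1$, $b=0$, $a=1$ and $f=-\gamma u^2/2$, with arbitrary $\beta,\gamma>0$. This model is of class (A), and $\pi^*=\mathcal N(0,\lambda/\gamma)$ has spectral gap $\gamma$. Start from $\pi_0=(1+\frac12\sin u)\pi^*$, whose mean $m_0$ is positive. Then $u_\tau$ is an Ornstein-Uhlenbeck process with mean $m_0e^{-\gamma\tau}$. With Talagrand's inequality this gives
\[
\cW^2(\pi_\tau,\pi^*)\ge m_0^2e^{-2\gamma\tau},\qquad k(\tau)\ge\tfrac\gamma2m_0^2e^{-2\gamma\tau}.
\]
By Proposition \ref{prop:improve},
\[
V-v^\tau=\frac{k(0)}\beta e^{-\beta\tau}+\int_0^\tau e^{-\beta(\tau-s)}k(s)ds\ge c\,e^{-\min(\beta,2\gamma)\tau}.
\]
Thus the value exponent in Theorem \ref{thm:sharp} is optimal for every pair $(\beta,\gamma)$, and the policy exponent is optimal when $\gamma\le\beta$. For $\beta=2\gamma$ the gap is at least $c\tau e^{-\beta\tau}$, so $\epsilon$ cannot be taken to be zero in general.

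\subsection{A non-concave model with controlled volatility}

Let $d=n=1$ and, for $K>1$ and $K'\ge0$,
\[
b=\sin x\tanh u,\qquad \sigma=1+K'\tanh^2u,\qquad f=\cos x+K\cos(u-\sin x)-\tfrac12u^2 .
\]
For every $(x,p,P)$ we have $\limsup_{u\to\infty}\partial^2_{uu}\bH=K-1>0$. The Hamiltonian is therefore never concave, and \cite[Proposition 5.3]{FW} does not apply. The model is of class (A). For all $K$, $K'$, $\beta$ and $\lambda$, and every initial policy as in Assumption \ref{ass:data}, the iteration has a unique global solution, which converges at the rates of Theorem \ref{thm:sharp}.

\end{document}
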